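\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lend}{L_{\mathrm{end}}}

\title{Mutual Insurance in Sequential Fundraising beyond Unanimity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fundraising game of Ban and Koren, $n$ contributors with private signals of bounded, continuously distributed quality decide in turn, and a project goes ahead if $B$ of them invest. Ban and Koren proved that contributors rely on {\em mutual insurance} when $B=n$, and conjectured the same for $B<n$. We prove the conjecture, for every equilibrium in which unexpected actions are attributed to extreme types and hopeless projects are declined. Their condition for the absence of {\em delegation} is also sufficient for every target. Under that condition, and for a fixed prior below the up-cascade boundary, we find the limiting probability of completion as $B$ grows. It is given by a generalized Poisson law, in every such equilibrium. Finally, as $B$ and $n-B$ both grow, good projects are funded with probability tending to one, for all priors and all such equilibria, if and only if a myopic player's investment cannot carry the public belief strictly across that boundary.
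\end{abstract}

\section{Introduction}

A baker goes from door to door, asking five neighbors to put money into a new shop. The shop opens if three of them agree, and otherwise all pledges are void. Each neighbor has a private opinion of the venture and hears the answers already given. Should the first neighbor pledge more readily than if the decision were hers alone?

If all five pledges were required, the answer would be yes. Her money would be at stake only if four others agreed, which is good news about the shop. Ban and Koren \cite{BK} call this effect {\em mutual insurance}, and their Mutual Insurance theorem establishes it for unanimity games. In its extreme form, {\em delegation}, a player invests whatever she knows, although the public belief alone would not justify doing so.

With three pledges out of five the matter is less clear. The shop can now open along many paths, some of which contain refusals, and every answer changes the standards that later neighbors apply. Ban and Koren conjectured that a good project is nevertheless at least as likely to be funded as a bad one, so that mutual insurance holds for every target $B$ and number of players $n$. They also raised the question of which properties of delegation survive when $B<n$.

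We prove their conjecture, and then determine how far the insurance goes when the target is large. We keep their signal model, in which qualities have a density and a maximum $Q<1$. Throughout, an equilibrium is one in which an unexpected action is attributed to the type most inclined to it, and a player declines if the project has no chance even with her support. No other selection is made.

Write $\Lambda=Q/(1-Q)$ for the public odds at which an up-cascade begins. Call the quality distribution {\em cascade-free} if a myopic player's investment cannot raise the odds from below $\Lambda$ to $\Lambda$ or above. Say that it {\em overshoots} if such an investment can raise them from below $\Lambda$ to strictly above it. The results are as follows.

\begin{itemize}
\item For all $B\le n$, outside cascades, a good project is strictly more likely to be funded than a bad one. A player's threshold is then strictly below the myopic one, unless her own investment completes the fundraising or starts an up-cascade (Theorem \ref{thm:insurance}).
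\item If the distribution is cascade-free, nobody delegates, whatever the target. If it overshoots, then for a suitable prior every game with a large target has an equilibrium in which all but a bounded number of the required investments are made by delegating players (Theorem \ref{thm:delegation}).
\item For a cascade-free distribution and fixed prior odds below $\Lambda$, the probabilities of completion have explicit limits as $B\to\infty$ and $n-B\to k\le\infty$, common to all equilibria. Under a non-degeneracy condition on the density at $Q$, the first threshold approaches the lowest type at rate $1/B$, with an explicit constant (Theorem \ref{thm:large}).
\item As $B$ and $n-B$ both grow, good projects are funded with probability tending to one, for every prior and in every equilibrium, exactly when the distribution does not overshoot (Corollary \ref{cor:dichotomy}).
\end{itemize}

None of the proofs solves the equilibrium equations. The conjecture follows from looking at the action that decides the outcome. The large-target results rest on the observation that, given completion, the $B$ investors carry equal expected shares of the work of screening the project, as long as none of them delegates. The total amount of that work is bounded.

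\subsection{Related Work}

The closest work is \cite{BK}. The model, the threshold structure, the indifference condition, the cascade boundaries and the link between delegation and the onset of cascades are all theirs. Their theorems on mutual insurance and delegation concern $B=n$. Their large-$n$ formulas assume in addition that all players use one threshold, and correspond to $k=0$ in our Theorem \ref{thm:large}. Related limits for unanimous juries appear in \cite{FP,DM}.

Information cascades were introduced in \cite{Ban,BHW}. Smith and S{\o}rensen \cite{SS} treat general signals. We use their martingale approach, and Lemma \ref{lem:verdict} adapts their overturning principle, by which the public belief favors the last action of a myopic player. With forward-looking players, we establish that property for the deciding action. Herrera and H\"orner \cite{HH} relate the absence of cascades to the hazard ratio, whose reciprocal is the function $H$ below. Sequential models with collective payoffs are studied in \cite{DP,AK}.

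Cong and Xiao \cite{CX} add an all-or-nothing target to the canonical cascade model, with binary signals of known precision. Early supporters in their model rely on a later gatekeeper, and when the proposer chooses the price and the target, outcomes become efficient in large crowds. Here the price is fixed and precision is private and continuously distributed, and the large-crowd outcome depends on the shape of that distribution. Arieli, Koren and Smorodinsky \cite{AKS} study simultaneous crowdfunding with binary signals of precision $p$ and an even prior. In symmetric equilibrium they obtain the limiting probability $(3p-1)/(2p)$ of a correct decision. Theorem \ref{thm:large}(2) gives the same value in the sequential game, with $Q$ in place of $p$.

Section \ref{sec:model} gives the model and Section \ref{sec:analysis} develops the tools. The main results are in Section \ref{sec:results}, and Section \ref{sec:discussion} concludes. Longer proofs are in the Appendix.

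\section{Model}\label{sec:model}

A project is good ($\omega=1$) or bad ($\omega=0$). The {\em likelihood} of a belief is its odds on $\omega=1$, and the prior likelihood is $L_0\in(0,\infty)$. Players $1,\dots,n_0$ publicly invest (action $1$) or decline (action $0$), in order. If at least $B_0$ invest, where $1\le B_0\le n_0$, each investor gets $2\omega-1$. All other payoffs are zero.

Each player privately observes a binary signal and its quality $q$, the probability that the signal equals $\omega$. Qualities are independent of each other and of $\omega$, and signals are conditionally independent. The qualities have a common density $f$ on $[\frac12,Q]$, which is positive on a left neighborhood of $Q<1$. A player's {\em type} is $t=q$ after a good signal and $t=1-q$ after a bad one, so it lies in $I:=[1-Q,Q]$. Let $F_\omega$ be its c.d.f.\ in state $\omega$, and $\bar F_\omega:=1-F_\omega$. Then
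\[
\frac{dF_1}{dF_0}(t)=\ell(t):=\frac{t}{1-t},\qquad F_1(t)=\bar F_0(1-t),\qquad \Lambda=\ell(Q).
\]

At a history $h$, let $B(h)$ be the number of investments outstanding and $n(h)$ the number of players left. The history is {\em active} if $1\le B(h)\le n(h)$. We stop play at the first history that is {\em completed} ($B(h)=0$) or {\em failed} ($B(h)>n(h)$), since later actions do not affect earlier players.

A profile assigns a threshold $x(h)\in I$ to each active history, and the player invests if her type exceeds it. The public likelihood is updated by
\[
L(h1)=L(h)\,g(x(h)),\qquad L(h0)=L(h)\,d(x(h)),\qquad g:=\frac{\bar F_1}{\bar F_0},\quad d:=\frac{F_1}{F_0}.
\]
As in \cite{BK}, actions of probability zero are assigned the limiting values $g(Q)=\Lambda$ and $d(1-Q)=1/\Lambda$.

Let $\pi_\omega(h)$ be the probability of completion from $h$ in state $\omega$. A history is {\em reachable} from $h$ if it has positive probability given $h$. This does not depend on $\omega$, so we write $\pi(h)=0$, $\pi(h)>0$ or $\pi(h)=1$ without a subscript. We drop the argument $h$ when it is clear.

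Type $t$'s payoff from investing is a positive multiple of $L\ell(t)\pi_1(h1)-\pi_0(h1)$. Accordingly, a profile is an {\em equilibrium} if at every active history:
\begin{itemize}
\item[(E1)] $L\ell(x)\pi_1(h1)\ge\pi_0(h1)$ if $x<Q$, and $L\ell(x)\pi_1(h1)\le\pi_0(h1)$ if $x>1-Q$;
\item[(E2)] $x=Q$ if $\pi(h1)=0$.
\end{itemize}
Condition (E1) is optimality, with the threshold placed at the point of indifference even if that point lies in a gap of the support. Condition (E2) breaks the tie for a hopeless project, as in the down-cascades of \cite{BK}. Ban and Koren go on to select a Markovian profile by further criteria. We impose neither those criteria nor the Markov property. An equilibrium restricts, at each active history, to an equilibrium of the game $(L,B,n)$ that starts there.

\section{Analysis}\label{sec:analysis}

The quality distribution is fixed, and constants may depend on it. They never depend on the number of players or on the equilibrium.

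\subsection{Inferences from Actions}

Define
\[
H(x):=\frac{g(x)}{\ell(x)},\qquad H^*:=\max_I H,\qquad \gamma:=g(\tfrac12),\qquad \theta:=\max_{[1/2,Q]}H.
\]
A myopic player has threshold $x$ when $L=1/\ell(x)$, and her investment then moves the likelihood to $H(x)$. So the distribution is cascade-free when $H<\Lambda$ on $(1-Q,Q]$, and it overshoots when $H^*>\Lambda$.

\begin{lemma}[Inferences]\label{lem:basic}
The functions $g,d$ are continuous and nondecreasing, with $1/\Lambda\le d\le1\le g\le\Lambda$, all strictly in the interior of $I$. Also $g(x)>\ell(x)$ for $x<Q$, $d(x)<\ell(x)$ for $x>1-Q$, and $d(\frac12)=1/\gamma<1$. Consequently
\[
H(1-Q)=\Lambda,\qquad H(Q)=1,\qquad H>1\text{ on }[1-Q,Q),\qquad \theta<\Lambda\le H^*<\Lambda^2 .
\]
\end{lemma}

\begin{proof}
The values $g(x)$ and $d(x)$ are the means of $\ell(t)$ in state $0$, given $t>x$ and $t\le x$ respectively. The function $\ell$ is strictly increasing, and the type distribution has no atoms and has both ends of $I$ in its support. The value of $d(\frac12)$ follows from $F_1(t)=\bar F_0(1-t)$.
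\end{proof}

\subsection{Probability of Completion}

Let $\PP_\omega,\E_\omega$ refer to play in state $\omega$. Let $C$ be the event of completion and $\Lend$ the likelihood when play stops. If $z$ is reachable from $h$, then $\PP_1(z|h)/\PP_0(z|h)=L(z)/L(h)$. Hence $1/L$ is a $\PP_1$-martingale, and
\begin{equation}\label{eq:bayes}
L\pi_1=\E_0[\Lend\one_C|h],\qquad L(1-\pi_1)=\E_0[\Lend(1-\one_C)|h],\qquad \frac{\pi_0}{L}=\E_1\Big[\frac{\one_C}{\Lend}\Big|h\Big].
\end{equation}
When $\pi(h)>0$, the likelihood conditional on completion is
\[
\rho(h):=L\pi_1/\pi_0=\E_0[\Lend\,|\,C,h].
\]
When $\pi(h1)>0$, condition (E1) therefore reads
\begin{equation}\label{eq:indiff}
\rho(h1)\ge H(x)\ \text{ if }x<Q,\qquad\qquad \rho(h1)\le H(x)\ \text{ if }x>1-Q .
\end{equation}
Put $S(h):=L\Lambda^{B}$. This bounds every later likelihood, so $\rho\le S$ under any profile. With (E2) and \eqref{eq:indiff}, every equilibrium satisfies
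\begin{equation}\label{eq:room}
x<Q\quad\Longrightarrow\quad S(h1)\ge H(x),\ \text{ or equivalently }\ S(h)\,\ell(x)\ge\Lambda .
\end{equation}

\subsection{The Deciding Action}

The player who completes the fundraising acts myopically, so her investment leaves the public optimistic. The player who makes it fail has declined in spite of her insurance, so she leaves the public pessimistic. These two facts in turn provide insurance to earlier players.

\begin{lemma}[Deciding Action]\label{lem:verdict}
If a profile satisfies (E1), then at every active history $h$:
\begin{enumerate}
\item[(a)] If $x>1-Q$, then $L\ell(x)\le1$.
\item[(b)] Every completed history reachable from $h$ has likelihood above $1$, and every failed one has likelihood below $1$.
\item[(c)] $\pi_1\ge\pi_0$, strictly if $0<\pi_0<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n(h)$. Note that $h1$ is active or completed, and $h0$ is active or failed.

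(a) If $\pi(h1)>0$, then $L\ell(x)\le\pi_0(h1)/\pi_1(h1)$ by (E1). This ratio is $1$ if $h1$ is completed, and at most $1$ by (c) if it is active. If $\pi(h1)=0$, then $h1$ is active, and (b) and \eqref{eq:bayes} at $h1$ give $L(h1)<1$. So $L\ell(x)\le Lg(x)<1$.

(b) By induction, only $h1$ and $h0$ need checking. If $h1$ is completed and reachable, then $x<Q$, and $Lg(x)>L\ell(x)\ge1$ by (E1). If $h0$ is failed and reachable, then $x>1-Q$, and $Ld(x)<L\ell(x)\le1$ by (a).

(c) If $\pi_0\in\{0,1\}$ then $\pi_1=\pi_0$. Otherwise (b) and \eqref{eq:bayes} give
\[
L\pi_1>\pi_0\qquad\text{and}\qquad L(1-\pi_1)<1-\pi_0 .
\]
The first inequality implies $\pi_1>\pi_0$ when $L\le1$, and the second does when $L\ge1$.
\end{proof}

A first consequence sharpens the learning bound $\Lambda^2$ of \cite{BK}.

\begin{corollary}[Learning Bound]\label{cor:learning}
In equilibrium, if $L(h)\le H^*$ then all later likelihoods are at most $H^*$. If the distribution is cascade-free and $L(h)<\Lambda$, they are all below $\Lambda$.
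\end{corollary}

\begin{proof}
The likelihood rises only after an investment with $x>1-Q$. In that case Lemma \ref{lem:verdict}(a) gives $L(h1)\le H(x)$.
\end{proof}

\subsection{Cascades and Existence}

The cascade boundaries found in \cite{BK} are valid in every equilibrium.

\begin{proposition}[Cascades]\label{prop:cascades}
At an active history of an equilibrium:
\begin{enumerate}
\item If $L\ge\Lambda$, then $x=1-Q$ and $\pi(h)=1$. Otherwise $\pi_0,\pi_1<1$.
\item If $L\le\Lambda^{-B}$, then $x=Q$ and $\pi(h)=0$. Otherwise $x<Q$ and $\pi(h1)>0$, so $\pi(h)>0$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Existence]\label{prop:existence}
Every game $(L,B,n)$ with $1\le B\le n$ has an equilibrium.
\end{proposition}

Both are proved in Appendix \ref{app:cascades}.

\subsection{Sharing the Burden}

In unanimity games, Ban and Koren show that all players with interior thresholds have the same value of $H$. For other targets, a version of this holds on average. Define
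\[
\psi(x):=\frac1{H(x)}-\frac1\Lambda,\qquad W(h):=\frac{\pi_0}{L}-\frac{\pi_1}{\Lambda}=\E_1\Big[\one_C\Big(\frac1{\Lend}-\frac1\Lambda\Big)\Big|h\Big].
\]
Then $W$ is a $\PP_1$-martingale, and $W=\pi_1(1/\rho-1/\Lambda)$ when $\pi(h)>0$. Starting from $h$, let $y_j$ be the threshold used by the $j$-th player to invest. Let $G:=\sum_j\log g(y_j)$ be the sum of all upward moves of the log-likelihood until play stops.

\begin{lemma}[Equal Burden]\label{lem:burden}
At an active history of an equilibrium, for each $j=1,\dots,B$,
\[
W(h)\le\E_1[\one_C\,\psi(y_j)\,|\,h].
\]
Equality holds if no active history reachable from $h$, including $h$, has threshold $1-Q$.
\end{lemma}

\begin{proof}
Let $h'$ range over the reachable histories that end with the $j$-th investment. Completion requires passing through exactly one of them, so $W(h)=\sum_{h'}\PP_1(h'|h)W(h')$. At each of them $y_j<Q$, so $\pi(h')>0$ by (E2). By \eqref{eq:indiff}, $W(h')\le\pi_1(h')\psi(y_j)$, with equality if $y_j>1-Q$.
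\end{proof}

The next bound is an instance of the standard Hellinger supermartingale argument.

\begin{lemma}[Bounded Information]\label{lem:budget}
There is $\alpha>0$ such that $\E_1[e^{\alpha G}|h]\le\sqrt{H^*/L}$ at every active history of an equilibrium with $L\le H^*$.
\end{lemma}

\begin{proof}
Put $\alpha:=\frac{\sqrt\gamma-1}{2\sqrt\Lambda(\sqrt\gamma+1)}<1$. At an interior threshold, let $\Delta:=F_0-F_1=\bar F_0(g-1)$. Either $g\ge\gamma$ or $d\le1/\gamma$, so
\[
1-\sqrt{\bar F_0\bar F_1}-\sqrt{F_0F_1}=\frac\Delta2\Big[\frac{\sqrt g-1}{\sqrt g+1}+\frac{1-\sqrt d}{1+\sqrt d}\Big]\ge\alpha\sqrt\Lambda\,\Delta\ge\sqrt{\bar F_0\bar F_1}\,(g^\alpha-1),
\]
where the last step uses $g^\alpha-1\le\alpha(g-1)$. This rearranges to
\[
\bar F_1\,g^{\alpha-1/2}+F_1\,d^{-1/2}\le1,
\]
which also holds at the ends of $I$. Thus $e^{\alpha G_i}L_i^{-1/2}$ is a $\PP_1$-supermartingale, where $G_i,L_i$ are the running values after $i$ actions. The claim follows since $\Lend\le H^*$.
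\end{proof}

\begin{corollary}[Vanishing Burden]\label{cor:small}
For all $L_*,\epsilon>0$ there is $B_*$ such that $W\le\epsilon$ at every active history of an equilibrium with $L\ge L_*$ and $B\ge B_*$.
\end{corollary}

\begin{proof}
If $L\ge\Lambda$ then $W=1/L-1/\Lambda\le0$, so let $L<\Lambda$. The function $\psi$ is continuous and vanishes at $1-Q$, and $\log g$ is continuous and positive elsewhere. So $\psi\le\epsilon/2+K\log g$ on $I$, for some $K>0$. Averaging Lemma \ref{lem:burden} over $j$, and applying Jensen's inequality to Lemma \ref{lem:budget},
\[
W\le\frac\epsilon2+\frac KB\,\E_1[G|h]\le\frac\epsilon2+\frac{K}{2\alpha B}\log\frac{H^*}{L_*}.\qedhere
\]
\end{proof}

A small $W$ could merely reflect a small probability of completion. The following lemma excludes this.

\begin{lemma}[No Stalling]\label{lem:stall}
For all $L_*>0$ and $s>1$ there is $p>0$ such that $\bar F_1(x)\,\pi_1(h1)\ge p$ at every active history of an equilibrium with $L\ge L_*$ and $S\ge s$.
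\end{lemma}

\begin{proof}
See Appendix \ref{app:stall}.
\end{proof}

\section{Solution Properties}\label{sec:results}

\subsection{Mutual Insurance}

A player who decides alone is indifferent at type $1/(1+L)$. The first part of the next theorem is the conjecture of \cite{BK}. The second extends their Mutual Insurance theorem to all targets, and identifies the cases of equality.

\begin{theorem}[Mutual Insurance]\label{thm:insurance}
In any equilibrium, let $h$ be a history with $1\le B\le n$ that is not in a cascade, that is, $\Lambda^{-B}<L<\Lambda$. Then:
\begin{enumerate}
\item $0<\pi_0<\pi_1<1$.
\item $x\le\frac1{1+L}$, with equality if and only if $B=1$ or $L(h1)\ge\Lambda$.
\end{enumerate}
In a cascade, $\pi_0=\pi_1$.
\end{theorem}

\begin{proof}
Part 1 and the last sentence follow from Proposition \ref{prop:cascades} and Lemma \ref{lem:verdict}(c).

For part 2, Proposition \ref{prop:cascades} gives $x<Q$ and $\pi(h1)>0$. It also shows that the stated condition for equality is equivalent to $\pi(h1)=1$. If $x>1-Q$, then $L\ell(x)=\pi_0(h1)/\pi_1(h1)$. By Lemma \ref{lem:verdict}(c) this is at most $1$, with equality exactly when $\pi(h1)=1$. If $x=1-Q$, then $L\ell(x)=L/\Lambda<1$, and (E1) rules out $\pi(h1)=1$.
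\end{proof}

The weak inequality $\pi_1\ge\pi_0$ needs fewer assumptions. The proof of Lemma \ref{lem:verdict} does not use (E2), and never compares the distributions of two players. About the funding rule it uses only that an investment cannot cause failure and a decline cannot cause completion. So the lemma also holds when players have different, commonly known quality distributions and contribution sizes.

\subsection{Delegation}

A player {\em delegates} if $x=1-Q$ although $L<\Lambda$.

\begin{theorem}[Delegation]\label{thm:delegation}
\leavevmode
\begin{enumerate}
\item If the distribution is cascade-free, no player delegates in any equilibrium, for any $B\le n$.
\item If $H(y)\ge\Lambda$ for some $y>1-Q$, and $L=1/\ell(y)$, then every unanimity game $(L,n,n)$ has an equilibrium in which all players but the last delegate.
\item If $H(y)>\Lambda$ and $L=1/\ell(y)$, there are $B^*$ and $c>0$ with the following property. For all $n\ge B>B^*$, the game $(L,B,n)$ has an equilibrium in which the first $B-B^*$ players delegate and $\pi_1\le1-c$.
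\end{enumerate}
\end{theorem}

For $B=n$, parts 1 and 2 are the criterion of \cite{BK}, restated for our class of equilibria.

\begin{proof}
If a player delegates at $h$, then $\rho(h1)\ge\Lambda$ by (E2) and \eqref{eq:indiff}. But $\rho(h1)$ is an average of later likelihoods, which are below $\Lambda$ in the cascade-free case by Corollary \ref{cor:learning}. This proves part 1.

In parts 2 and 3, $y$ is interior and $L<\Lambda$. Suppose that a game $(L,B',n')$ has an equilibrium with $\rho\ge\Lambda$ at the start. Place a player with threshold $1-Q$ in front of it, and follow her decline by any equilibrium, if play continues (Proposition \ref{prop:existence}). By \eqref{eq:indiff} this is an equilibrium of $(L,B'+1,n'+1)$, with the same $\pi_0,\pi_1$ and $\rho$. The step can therefore be repeated. Part 2 follows by starting from $(L,1,1)$, where $\rho=H(y)$.

For part 3, start from $(L,B^*,n')$ with $n'=B^*+n-B$. Give the first player threshold $y$, and follow each of her actions by any equilibrium. Her investment leads to likelihood $H(y)>\Lambda$ and to certain completion. Since $L\ell(y)=1$, the profile is an equilibrium. At its initial history $h$,
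\[
W(h)=\bar F_1(y)\,\psi(y)+F_1(y)\,W(h0).
\]
The first term is a negative constant. Either $h0$ is failed and $W(h0)=0$, or Corollary \ref{cor:small} applies to it with $L_*=Ld(y)$. So we can fix $B^*$, independently of $n'$, such that $W(h)\le0$. Then $\rho\ge\Lambda$, and we place $B-B^*$ delegating players in front.

In the game $(L,B^*,n')$, the likelihood stops moving once it is at most $\Lambda^{-B^*}$, by Proposition \ref{prop:cascades}. Since $L>1/\Lambda$ and $d\ge1/\Lambda$, it follows that $\Lend\ge\Lambda^{-B^*-1}$ almost surely. Also $\rho\ge\Lambda$ gives $\pi_0\le L/\Lambda$. By \eqref{eq:bayes},
\[
L(1-\pi_1)\ge\Lambda^{-B^*-1}(1-L/\Lambda)>0.\qedhere
\]
\end{proof}

\subsection{Large Targets}

For $0<L<\Lambda$, put
\[
\mu:=\frac{\log(\Lambda/L)}{\Lambda-1},\qquad\beta:=\frac{\log\Lambda}{\Lambda-1}<1 .
\]
Let $N$ have the generalized Poisson distribution of \cite{CJ},
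\begin{equation}\label{eq:gpd}
\Pr[N=j]=\frac{\mu(\mu+\beta j)^{j-1}}{j!}\,e^{-\mu-\beta j},\qquad j=0,1,\dots,
\end{equation}
whose mean is $\mu/(1-\beta)$.

\begin{theorem}[Large Targets]\label{thm:large}
Fix $0<L<\Lambda$ and $k\in\{0,1,\dots,\infty\}$. Take games $(L,B,n)$ with $B\to\infty$ and $n-B\to k$, and any equilibrium of each. Let $x_1$ be the first player's threshold.
\begin{enumerate}
\item For every quality distribution, $\liminf\pi_1>0$ and $\liminf H(x_1)\ge\Lambda$. In particular, $x_1<\frac12$ eventually.
\item If the distribution does not overshoot and $k=\infty$, then $\pi_1\to1$ and $\pi_0\to L/\Lambda$.
\item If the distribution is cascade-free, then $x_1\to1-Q$ and
\[
\pi_1\to\Pr[N\le k],\qquad\pi_0\to\frac L\Lambda\Pr[N\le k].
\]
\item If it is cascade-free and $a:=\lim_{q\uparrow Q}f(q)$ exists, with $0<a<\frac1{Q(1-Q)(2Q-1)}$, then
\[
x_1=1-Q+\frac{\log(\Lambda/L)+\E[N\,|\,N\le k]\,\log\Lambda}{(2Q-1)\,a\,B}\,(1+o(1)).
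\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

Part 3 has a simple interpretation. Thresholds are so low that only the most pessimistic types decline. Investments raise the likelihood almost continuously, and each decline divides it by about $\Lambda$. The variable $N$ counts the declines that a good project meets before the likelihood climbs to $\Lambda$, and the fundraising survives if there are at most $k$ of them.

\begin{corollary}[Funding of Good Projects]\label{cor:dichotomy}
The following are equivalent:
\begin{enumerate}
\item For every prior, $\pi_1\to1$ along every sequence of equilibria with $B\to\infty$ and $n-B\to\infty$.
\item The quality distribution does not overshoot.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:large}(2) and Proposition \ref{prop:cascades} give one direction, and Theorem \ref{thm:delegation}(3) gives the other.
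\end{proof}

\subsection{Example: Uniform Qualities}

Let qualities be uniform on $[\frac12,Q]$. Then $H(x)=\frac{Q+x}{x}\cdot\frac{1-x}{2-Q-x}$, as computed in \cite{BK}. Both factors decrease, so the distribution is cascade-free. Also $(2Q-1)a=2<1/(Q(1-Q))$, so Theorem \ref{thm:large}(4) applies. For $Q=0.8$ and $L=1$ the limits are:

\begin{center}
\begin{tabular}{lccccc}
\toprule
$k$ & $0$ & $1$ & $2$ & $3$ & $\infty$\\
\midrule
$\pi_1$ & 0.630 & 0.813 & 0.893 & 0.935 & 1\\
$\pi_0$ & 0.157 & 0.203 & 0.223 & 0.234 & 0.25\\
$B(x_1-0.2)$ & 0.69 & 0.85 & 0.96 & 1.04 & 1.29\\
\bottomrule
\end{tabular}
\end{center}

In the limit, a single spare contributor roughly halves the risk that a good project fails.

If instead qualities are uniform on $[0.65,0.8]$, then $H(0.35)=\frac{13}{7}\cdot\frac{29}{11}>4=\Lambda$. These players are better informed. Yet for $L=13/7$ there are equilibria in which a good project fails with probability bounded away from zero, however large $B$ and $n-B$ are.

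\section{Discussion}\label{sec:discussion}

\subsection{Conclusions}

Mutual insurance holds for every target, and with large targets it becomes very strong. In the cascade-free case, a player facing an arbitrarily poor prior invests on almost any signal, provided that enough further investments are needed. For a prior below $\Lambda$, completion then certifies odds of about $\Lambda$, which is what one signal of the highest quality would certify from an even prior. Spare contributors help good projects, but in the limit they help bad ones in the same proportion.

\subsection{Future Work}

Parts 2 and 3 of Theorem \ref{thm:delegation} assert the existence of equilibria. We have not shown that these equilibria survive the selection of \cite{BK}, so the necessity half of Corollary \ref{cor:dichotomy} remains open under that selection. Their criteria for whether early or late players delegate also remain to be extended to $B<n$. Finally, our arguments use the fact that a player who declines gets nothing, so non-unanimous voting requires a separate analysis.

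\begin{thebibliography}{99}
\bibitem{AK} Ali, S.~N. and Kartik, N. (2012). Herding with collective preferences. {\em Economic Theory}, 51(3):601--626.
\bibitem{AKS} Arieli, I., Koren, M., and Smorodinsky, R. (2018). The one-shot crowdfunding game. In {\em EC '18}, pages 213--214. arXiv:1805.11872; see also arXiv:1710.00319.
\bibitem{BK} Ban, A. and Koren, M. (2020). Mutual insurance and delegation in sequential fundraising. arXiv:2005.10711.
\bibitem{Ban} Banerjee, A. (1992). A simple model of herd behavior. {\em Quarterly Journal of Economics}, 107(3):797--817.
\bibitem{BHW} Bikhchandani, S., Hirshleifer, D., and Welch, I. (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. {\em Journal of Political Economy}, 100(5):992--1026.
\bibitem{CX} Cong, L.~W. and Xiao, Y. (2024). Information cascades and threshold implementation: Theory and an application to crowdfunding. {\em Journal of Finance}, 79(1):579--629.
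\bibitem{CJ} Consul, P.~C. and Jain, G.~C. (1973). A generalization of the Poisson distribution. {\em Technometrics}, 15(4):791--799.
\bibitem{DP} Dekel, E. and Piccione, M. (2000). Sequential voting procedures in symmetric binary elections. {\em Journal of Political Economy}, 108(1):34--55.
\bibitem{DM} Duggan, J. and Martinelli, C. (2001). A Bayesian model of voting in juries. {\em Games and Economic Behavior}, 37(2):259--294.
\bibitem{FP} Feddersen, T. and Pesendorfer, W. (1998). Convicting the innocent: The inferiority of unanimous jury verdicts under strategic voting. {\em American Political Science Review}, 92(1):23--35.
\bibitem{HH} Herrera, H. and H\"orner, J. (2012). A necessary and sufficient condition for information cascades. Working paper.
\bibitem{SS} Smith, L. and S{\o}rensen, P. (2000). Pathological outcomes of observational learning. {\em Econometrica}, 68(2):371--398.
\bibitem{Tak} Tak\'acs, L. (1967). {\em Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.
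\end{thebibliography}

\appendix

\section{Proofs of Propositions \ref{prop:cascades} and \ref{prop:existence}}\label{app:cascades}

\begin{proof}[Proof of Proposition \ref{prop:cascades}]
We use only (E1) and \eqref{eq:room}, which will matter in the next proof.

1. If $L\ge\Lambda$, Lemma \ref{lem:verdict}(a) forces $x=1-Q$. Then $L(h1)=L$, and the same applies until completion.

Suppose $L<\Lambda$ and $\pi(h)=1$. If $x=1-Q$, then $\pi(h1)=1$ and (E1) gives $L\ge\Lambda$. So $x>1-Q$, and $h0$ is reachable, with $\pi(h0)=1$ and $L(h0)<\Lambda$. Repeating this leads to a failed history with $\pi=1$, a contradiction.

2. Suppose $S\le1$. Then $x=Q$ by \eqref{eq:room}. The decline leaves $S$ unchanged, so the same applies until failure.

Suppose $S>1$, and use induction on $B$. We have $S(h1)>1$: it equals $S$ if $x=Q$, and is at least $H(x)$ otherwise. It follows that $\pi(h1)>0$ and $\rho(h1)>1$. For $B=1$ this is because $h1$ is completed and $\rho(h1)=S(h1)$. For $B>1$ it is by the induction hypothesis and Lemma \ref{lem:verdict}(b). Since $H(Q)=1$, \eqref{eq:indiff} excludes $x=Q$.
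\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:existence}]
Profiles form a finite product of copies of $I$, on which all $L(h)$ and $\pi_\omega(h)$ are continuous. Given a profile and an active $h$, put $U_h(y):=L\ell(y)\pi_1(h1)-\pi_0(h1)$. Let $m_h$ be the least $y\in I$ with $S\ell(y)\ge\Lambda$, or $Q$ if there is none. It too is continuous in the profile. The correspondence
\[
\Phi_h:=\{y\in[m_h,Q]:\ (Q-y)\,U_h(y)\ge0,\ \ (y-1+Q)\,U_h(y)\le0\}
\]
therefore has a closed graph.

If $\pi(h1)=0$, then $\Phi_h=[m_h,Q]$. Otherwise $U_h$ is strictly increasing, and exactly one $y\in I$ satisfies both inequalities. Either $y=Q$, or $L\ell(y)\ge\pi_0(h1)/\pi_1(h1)\ge\Lambda^{1-B}$, because $\rho(h1)\le S(h1)$. In both cases $y\ge m_h$. So $\Phi_h$ is nonempty and convex.

By Kakutani's theorem, some profile has $x(h)\in\Phi_h$ for all active $h$. It satisfies (E1) and \eqref{eq:room}, so the preceding proof applies to it. If $x<Q$, then $S>1$ by \eqref{eq:room}, and hence $\pi(h1)>0$. This is (E2).
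\end{proof}

\section{Proof of Lemma \ref{lem:stall}}\label{app:stall}

Let $V:=\pi_1-\pi_0/L\le\pi_1$. It is a $\PP_1$-martingale by \eqref{eq:bayes}. It is zero at failed histories, and nonnegative at active ones by Lemma \ref{lem:verdict}(b). So $V(h)\ge\bar F_1(x)V(h1)$ at every active $h$.

\medskip\noindent{\em Step 1: a fixed target.} We claim that for each $B\ge1$ and $s>1$ there is $v(B,s)\in(0,1)$ such that $\bar F_1(x)V(h1)\ge v(B,s)$ at all active histories with $B$ investments outstanding and $S\ge s$.

At such a history $x<Q$, by Proposition \ref{prop:cascades}. Combining $S(h1)=Sg(x)/\Lambda$ with \eqref{eq:room},
\[
S(h1)\ge s':=\min_{y\in I}\ \max\{s\,g(y)/\Lambda,\ H(y)\}.
\]
Here $s'>1$, since the first entry exceeds $1$ at $Q$ and the second does elsewhere. Hence $V(h1)\ge v'$, where $v':=1-1/s'$ if $B=1$, and $v':=v(B-1,s')$ by induction if $B>1$.

It follows that $1/\rho(h1)=1-V(h1)/\pi_1(h1)\le1-v'$. By \eqref{eq:indiff}, either $x=1-Q$ or $H(x)\ge1/(1-v')$. As $H$ is continuous and $H(Q)=1$, we get $x\le\bar x$ for some $\bar x<Q$ that depends only on $v'$. Take $v(B,s):=\bar F_1(\bar x)\,v'$.

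\medskip\noindent{\em Step 2: large targets.} We claim that for each integer $m\ge0$ there are $B_m\ge1$ and $p_m>0$ such that $\bar F_1(x)\pi_1(h1)\ge p_m$ at all active histories with $L\ge\Lambda\gamma^{-m}$ and $B\ge B_m$.

For $m=0$ these histories are in an up-cascade, and $B_0=p_0=1$ will do.

Assume the claim for $m$. The histories it covers have $\pi_1\ge p_m$, and $1/\rho-1/\Lambda=W/\pi_1$. Since $\theta<\Lambda$, Corollary \ref{cor:small} gives $B'\ge B_m$ such that
\begin{equation}\label{eq:high}
\rho>\theta\quad\text{at all active histories with }L\ge\Lambda\gamma^{-m}\text{ and }B\ge B'.
\end{equation}

Let $h$ be active, with $L\ge\Lambda\gamma^{-m-1}$ and $B>B'$. If $x\ge\frac12$, then $g(x)\ge\gamma$, so \eqref{eq:high} applies to $h1$. This gives $\rho(h1)>\theta\ge H(x)$, contrary to \eqref{eq:indiff}. So $x<\frac12$ at every such history.

We may assume $L<\Lambda$. Let $h'$ be the history obtained from $h$ by $B-B'$ consecutive investments. The likelihood does not fall on the way, so all of these investors have thresholds below $\frac12$. At such a threshold $F_0\ge\gamma F_1$, and Bernoulli's inequality gives
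\[
\bar F_0\le1-\gamma F_1\le\bar F_1^{\,\gamma},\qquad\text{that is,}\qquad\bar F_1\ge g^{-1/(\gamma-1)} .
\]
Multiplying along the path and using Corollary \ref{cor:learning},
\[
\PP_1(h'|h)\ge\big(L/L(h')\big)^{1/(\gamma-1)}\ge\big(\Lambda\gamma^{-m-1}/H^*\big)^{1/(\gamma-1)} .
\]
By \eqref{eq:room}, $S(h')\ge s_0:=\min_{[1-Q,1/2]}H>1$, so $\pi_1(h')\ge v(B',s_0)$ by Step 1. Since $\bar F_1(x)\pi_1(h1)\ge\PP_1(h'|h)\,\pi_1(h')$, the claim holds for $m+1$, with $B_{m+1}:=B'+1$.

\medskip
To finish, choose $m$ with $\Lambda\gamma^{-m}\le L_*$. Let $p$ be the least of $p_m$ and the numbers $v(B,s)$ for $B<B_m$. \qed

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

Part 4 will use the argument in a subgame, so we allow the prior $L_0$ to vary along the sequence, with $L_0\to L$. Let $\tau$ be the number of actions before play stops, $x_i$ the threshold used by player $i$, and $L_i$ the likelihood after her action. Probabilities refer to $\PP_1$. The initial history is $\emptyset$, and the history after a first investment is $1$.

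\subsection*{Part 1}

Since $S(\emptyset)\to\infty$, Lemma \ref{lem:stall} gives $\pi_1(\emptyset)\ge\bar F_1(x_1)\pi_1(1)\ge p>0$ eventually. If $x_1=1-Q$ then $H(x_1)=\Lambda$. Otherwise $x_1$ is interior, and \eqref{eq:indiff} gives
\begin{equation}\label{eq:first}
\psi(x_1)=W(1)/\pi_1(1).
\end{equation}
By Corollary \ref{cor:small}, $\limsup\psi(x_1)\le0$. So $\liminf H(x_1)\ge\Lambda>\theta$.

\subsection*{Part 2}

Assume $H^*=\Lambda$, and for the moment let $k$ be arbitrary. All likelihoods are at most $\Lambda$, so $W\ge0$ everywhere. By Corollary \ref{cor:small},
\begin{equation}\label{eq:Wzero}
W(\emptyset)=\frac{\pi_0}{L_0}-\frac{\pi_1}\Lambda=\E_1\Big[\one_C\Big(\frac1{\Lend}-\frac1\Lambda\Big)\Big]\to0 .
\end{equation}
We first show that
\begin{equation}\label{eq:path}
\min_{i\le\tau}H(x_i)\to\Lambda\quad\text{in probability.}
\end{equation}

Fix $\kappa\in(\theta,\Lambda)$ and $L_*>0$. Let $h$ be the first active history of the play with $H(x(h))\le\kappa$, if there is one. If $h\ne\emptyset$, the preceding threshold $y$ has $H(y)>\theta$, so $y<\frac12$. Applying \eqref{eq:room} to the preceding history, $S(h)$ is at least $H(y)$ if the last action was an investment, and at least $\Lambda d(y)/\ell(y)$ if it was a decline. So
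\[
S(h)\ge s:=\min_{y\in[1-Q,1/2]}\ \min\{H(y),\ \Lambda d(y)/\ell(y)\},
\]
and $s>1$ by Lemma \ref{lem:basic}. For large $B$ the bound holds for $h=\emptyset$ too.

Thus $x(h)<Q$. Also $x(h)>1-Q$, because $\kappa<\Lambda$. So $\rho(h1)=H(x(h))\le\kappa$. If $L(h)\ge L_*$, Lemma \ref{lem:stall} gives
\[
W(h)\ge\bar F_1(x(h))\,W(h1)\ge w:=p\,(1/\kappa-1/\Lambda)>0 .
\]
Apply the maximal inequality to the nonnegative martingales $1/L$ and $W$. The probability that such an $h$ occurs is at most $L_*/L_0+W(\emptyset)/w$. Letting $B\to\infty$ and then $L_*\to0$ proves \eqref{eq:path}.

Now let $k=\infty$. By \eqref{eq:path}, all thresholds used are below $\frac12$ with probability tending to one. If the fundraising fails on this event, there are $n-B+1$ declines, each dividing the likelihood by at least $\gamma$. Hence
\[
\gamma^{\,n-B+1}\le e^{G}L_0/\Lend .
\]
The right side is bounded in probability, by Lemma \ref{lem:budget} and $\E_1[L_0/\Lend]=1$. So $\pi_1\to1$, and $\pi_0\to L/\Lambda$ by \eqref{eq:Wzero}.

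\subsection*{Part 3}

A cascade-free distribution has $H^*=\Lambda$, attained only at $1-Q$. So \eqref{eq:Wzero} holds, and \eqref{eq:path} gives $\max_{i\le\tau}x_i\to1-Q$ in probability. In particular $x_1\to1-Q$. All thresholds exceed $1-Q$, by Corollary \ref{cor:learning} and Theorem \ref{thm:delegation}(1).

\medskip\noindent{\em The limit process.} Let $\Pi$ be a Poisson counting process of rate one. Put
\[
X(t):=t-\beta\,\Pi(t),\qquad T:=\inf\{t:X(t)=\mu\},\qquad N:=\Pi(T).
\]
Since $\beta<1$ and $X$ has no upward jumps, $T$ is finite almost surely, and $T=\mu+\beta N$.

The ballot theorem \cite{Tak} states that if $\beta j<t$, then given $\Pi(t)=j$, the probability that $\beta\Pi(u)<u$ for all $u\in(0,t]$ is $1-\beta j/t$. Take $t=\mu+\beta j$ and reverse time. This gives $\Pr[N=j]=\frac\mu t\Pr[\Pi(t)=j]$, which is \eqref{eq:gpd}.

Almost surely, $\Pi$ has no point at any of the times $\mu+\beta j$. Hence for all sufficiently small $\epsilon>0$, depending on the realization,
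\begin{equation}\label{eq:cross}
\Pi\text{ is constant on }[T-\epsilon,T+\epsilon],\qquad\text{and}\qquad\sup_{t\le T-\epsilon}X(t)<\mu .
\end{equation}

\medskip\noindent{\em The coupling.} We generate the play of all the games from this one process. Put $\lambda(x):=-\log\bar F_1(x)$ and $T_0:=0$. Player $i$ watches $\Pi$ from time $T_{i-1}$, for a duration of at most $\lambda(x_i)$. If a point arrives, she declines, and $T_i$ is its arrival time. Otherwise she invests, and $T_i:=T_{i-1}+\lambda(x_i)$. By the strong Markov property the play has law $\PP_1$. The number of declines among the first $i$ players is $\Pi(T_i)$.

As $x\downarrow1-Q$ we have $F_0/F_1\to\Lambda$. Therefore the three quantities
\[
\lambda(x),\qquad\Big|\frac{\log g(x)}{\lambda(x)}-(\Lambda-1)\Big|,\qquad|\log d(x)+\log\Lambda|
\]
tend to zero. Their maximum $\eta$ over $x_1,\dots,x_\tau$ thus tends to zero in probability. Summing over actions gives, for all $i\le\tau$,
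\begin{align}
|\log(L_i/L_0)-(\Lambda-1)X(T_i)|&\le\Lambda\eta\,(T_i+\Pi(T_i)),\label{eq:approxL}\\
|G-(\Lambda-1)T_\tau|&\le\Lambda\eta\,(T_\tau+\Pi(T_\tau)).\label{eq:approxG}
\end{align}

\medskip\noindent{\em Convergence.} By \eqref{eq:Wzero}, $\one_C(\Lambda-\Lend)\to0$ in probability. Every subsequence has a further subsequence along which both this quantity and $\eta$ tend to zero almost surely. Along it, fix a realization and an $\epsilon$ as in \eqref{eq:cross}. Recall that $(\Lambda-1)\mu=\log(\Lambda/L)$. The following statements hold eventually.
\begin{itemize}
\item $T_\tau\le T+\epsilon$. Otherwise, since the steps are at most $\eta$, some $T_i$ lies in $[T+\epsilon/2,T+\epsilon]$. There $X(T_i)\ge\mu+\epsilon/2$, and \eqref{eq:approxL} gives $L_i>\Lambda$, which is impossible.
\item If the fundraising completes, then $T_\tau\ge T-\epsilon$. Otherwise \eqref{eq:cross} and \eqref{eq:approxL} keep $\Lend$ bounded away from $\Lambda$. So the number of declines is $N$, and $N\le n-B$.
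\item If it fails, then $n-B+1=\Pi(T_\tau)\le N$.
\end{itemize}
Since $\epsilon$ can be arbitrarily small, these statements and \eqref{eq:approxG} show that, along the whole sequence and in probability,
\begin{equation}\label{eq:limit}
\one_C\to\one_{\{N\le k\}},\qquad\one_C\,G\to(\Lambda-1)\,T\,\one_{\{N\le k\}} .
\end{equation}
Hence $\pi_1\to\Pr[N\le k]$, and the limit of $\pi_0$ follows from \eqref{eq:Wzero}.

\subsection*{Part 4}

Write $x=1-Q+z$ and let $z\downarrow0$. Then $F_1(x)\sim(1-Q)az$ and $F_0(x)\sim Qaz$, so
\begin{equation}\label{eq:taylor}
\log g(x)\sim(2Q-1)\,a\,z,\qquad\log(\Lambda\ell(x))\sim\frac z{Q(1-Q)} .
\end{equation}
Since $\Lambda\psi=\Lambda\ell/g-1$,
\[
\frac{\psi(x)}{\log g(x)}\to r:=\frac1\Lambda\Big(\frac1{Q(1-Q)(2Q-1)a}-1\Big)>0 .
\]
The ratio is continuous on $(1-Q,Q]$, and hence bounded. So the nonnegative variable $\one_C\sum_{j\le B}\psi(y_j)$ is at most a constant multiple of $G$, and is uniformly integrable by Lemma \ref{lem:budget}. By \eqref{eq:limit} and $\max_i x_i\to1-Q$, it tends in probability to $r(\Lambda-1)T\one_{\{N\le k\}}$.

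No threshold equals $1-Q$, so Lemma \ref{lem:burden} holds with equality. Summing it over $j$ and dividing by $\pi_1$,
\[
B\,\frac{W(\emptyset)}{\pi_1(\emptyset)}\to r\,(\Lambda-1)\,\E[T\,|\,N\le k].
\]
Apply this to the subgames that follow the first player's investment. They have target $B-1$, the same number of spare players, and priors $L_0\,g(x_1)\to L$. By \eqref{eq:first}, $(B-1)\psi(x_1)$ has the limit just displayed. Dividing by $r$,
\[
B\log g(x_1)\to(\Lambda-1)\,\E[T\,|\,N\le k]=\log(\Lambda/L)+\E[N\,|\,N\le k]\,\log\Lambda .
\]
The formula for $x_1$ now follows from \eqref{eq:taylor}. \qed

\end{document}
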